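\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Information Carried by Low-Degree Correlations in Loss Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit and composite likelihood estimators for loss tomography are obtained by discarding correlations. This paper determines the price of discarding those of high degree. For every multicast tree and every $r\ge2$, we find the smallest asymptotic covariance that can be achieved from the correlations among at most $r$ receivers, and an explicit estimator that achieves it. We then prove that if every link has a loss rate of at least $\delta$, this covariance is at most $1+CG(r)/\delta$ times that of the maximum likelihood estimator, whatever the size, depth and fan-out of the tree. Here $C$ is an absolute constant and $G$ is an explicit sequence of order $r^{-3/2}\rho^r$, with $\rho\approx0.926$. This order cannot be improved. It follows that a degree of order $\log(1/(\varepsilon\delta))$ is necessary and sufficient to retain a fraction $1-\varepsilon$ of the Fisher information on all such trees. The guarantee extends to missing data and to networks covered by several trees. The main tool is an extension of Lyons' capacity theorem for percolation on trees from linear statistics to polynomials, with the best constant for every degree.
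\end{abstract}

\section{Introduction}

Loss tomography infers the loss rates of the links of a network from end-to-end observations. On a multicast tree, the maximum likelihood estimator (MLE) is the root of a polynomial that involves correlations of every degree \cite{CDHT99}. Many simpler estimators have been proposed that use only some of the correlations, either to obtain a closed form \cite{DHPT06,Zhu12,Zhu17} or to break the likelihood into small pieces \cite{LY03}. In particular, Zhu \cite{Zhu12} classifies the correlations by degree and uses composite likelihood \cite{Lindsay88} to derive an estimator for each degree. The evidence that little is lost in this way consists mainly of simulations and of expansions in which the tree is fixed and the loss rates tend to zero \cite{DHPT06,Zhu12}. Later works compare further estimators \cite{Zhu17} and speed up the MLE \cite{DLZL16}. None of them says what the best estimator of a given degree can achieve, or whether the degree must grow with the network.

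There is reason to expect that it must. The sufficient statistics record whether a probe reaches at least one receiver of a subtree, and their degree is the number of receivers in the subtree. For other Markov processes on trees, polynomials of very high degree in the leaves can fail to detect a root state that the full likelihood recovers \cite{KM21,HM25}. We show that loss tomography behaves in the opposite way. Let $I$ be the Fisher information of a probe and let $I_r$ be the part of it carried by the correlations among at most $r$ receivers. The contribution of this paper has four parts:
\begin{itemize}
\item $I_r^{-1}$ is computed exactly for every tree, every set of loss rates and every $r\ge2$ (Theorem \ref{exact}), and it is attained by an explicit estimator (Theorem \ref{estimator});
\item the second moment method with polynomials of degree $r$ is shown to give the pass rate of any tree to within a factor $1-G(r)$, where
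\[
G(1)=\tfrac12,\qquad G(2)=\tfrac{3-\sqrt3}{4},\qquad G(r)\sim c\,r^{-3/2}\rho^r,\quad \rho\approx0.926,
\]
and each of these constants is the best possible (Theorem \ref{capacity});
\item if all loss rates are at least $\delta$, then
\[
I^{-1}\preceq I_r^{-1}\preceq\big(1+C\,G(r)/\delta\big)\,I^{-1}
\]
for an absolute constant $C$, while no factor below $1+3G(r)$ is valid for $\delta\le1/2$ (Theorem \ref{main}); and
\item the degree needed for a prescribed efficiency is determined, and the upper bound is extended to missing data and to several sources (Corollaries \ref{degree} and \ref{general}).
\end{itemize}

The case $r=1$ of the second result is the theorem of Lyons \cite{Lyons92} that the survival probability of percolation on a tree lies between a capacity and twice that capacity. Marchal \cite{Marchal98} sharpened that theorem, and Benjamini, Pemantle and Peres \cite{BPP95} extended it to Markov chains. Both works stay with linear statistics. We know of no earlier version for higher degrees.

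Section \ref{s2} sets out the model and the statistics. Section \ref{s3} decomposes the observations of a subtree by degree and obtains the exact bound, and Section \ref{s4} presents the estimator that attains it. Section \ref{s5} proves the results that hold uniformly over trees. Section \ref{s6} evaluates the degree required, relates the results to earlier estimators and treats missing data. Section \ref{s7} concludes.

\section{Assumption, Notation and Statistics}\label{s2}

\subsection{Assumption}
We use the model of \cite{CDHT99}. A source multicasts $n$ probes down a known finite tree. Link $k$ passes a probe with probability $\alpha_k\in(0,1)$, independently across links and probes. Its loss rate is $\bar\alpha_k=1-\alpha_k$. Asymptotic covariances refer to $n\to\infty$ with the tree fixed.

\subsection{Notation}
The nodes are $0,1,\dots,m$. Node $0$ is the source and has node $1$ as its only child. The parent of $k$ is $f(k)$, link $k$ joins $f(k)$ to $k$, and $d_k$ is the set of children of $k$. The leaves form the set $R$ of receivers. The other nodes, apart from $0$, form the set $U$, and $|d_k|\ge2$ for $k\in U$. We write $T(k)$ for link $k$ together with the links below it, and $R(k)$ for its receivers.

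For one probe, let $X_k=1$ if the probe reaches node $k$ and $X_k=0$ otherwise. The observation is $Y=(X_j)_{j\in R}$, and $Y_k=(X_j)_{j\in R(k)}$. The parameter is the vector $A=(A_1,\dots,A_m)$ of path pass rates $A_k=EX_k$, which is equivalent to $\alpha$ since $\alpha_k=A_k/A_{f(k)}$. Let
\[
\beta_k=P(Y_k\ne0\mid X_k=1),\qquad p_k=\alpha_k\beta_k,\qquad o_k=\frac{p_k}{1-p_k}.
\]
For $k\in U$, let
\begin{equation}\label{odds}
O_k=\frac{\beta_k}{1-\beta_k}=\prod_{j\in d_k}(1+o_j)-1,\qquad J_k=O_k-\sum_{j\in d_k}o_j,\qquad \mu_k=\sum_{j\in d_k}p_j .
\end{equation}
For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

\subsection{Statistics of a Given Degree}
For $S\subseteq R$, the correlation of $S$ is $\xi_S=E\prod_{j\in S}X_j$, and $|S|$ is its degree. Its empirical value $\hat\xi_S$ is the fraction of the probes observed by every member of $S$. We write $\xi(A)$ and $\hat\xi$ for the vectors of these quantities over $1\le|S|\le r$. Let $\cP_r$ be the space of polynomials of degree at most $r$ in $Y$, and let $\cP_r(k)$ consist of those that depend only on $Y_k$.

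\begin{definition}
An estimator has degree $r$ if, with probability tending to one, it equals $\Phi(\hat\xi)$, where $\Phi$ is differentiable at $\xi(A)$ and $\Phi(\xi(A'))=A'$ for all $A'$ near $A$.
\end{definition}

By the implicit function theorem, this covers the consistent root of any composite likelihood equation whose components involve at most $r$ receivers each, provided its expected Jacobian is nonsingular. The weights may have either sign. The degree used in \cite{Zhu12} counts subtrees in place of receivers, and Section \ref{other} shows it to be a special case.

\section{Problem Formulation and Analysis}\label{s3}

\subsection{Information of a Degree}
Let $s$ be the score vector of $Y$ with respect to $A$, so that $I=\Cov(s)$. The MLE has asymptotic covariance $I^{-1}$ \cite{CDHT99}. Let $\Pi_r$ be the orthogonal projection of $L^2$ onto $\cP_r$ and define
\[
I_r=\Cov(\Pi_rs).
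\]
Then $I_r\preceq I$, with equality for $r\ge|R|$. The next lemma is the standard bound for estimating equations \cite{Godambe60,Hansen82}, in the form that we need.

\begin{lemma}\label{godambe}
Let $\psi\in(\cP_r)^m$ satisfy $E[\psi s^T]=\mathrm{Id}$. Then $I_r$ is invertible and $\Cov(\psi)\succeq I_r^{-1}$. Equality holds if $E[g\psi]=0$ for every $g\in\cP_r$ orthogonal to $1$ and $s$. For an estimator $\hat A$ of degree $r$, $\sqrt n(\hat A-A)$ is asymptotically centred normal with covariance $\Cov(\psi)$ for some such $\psi$.
\end{lemma}
\begin{IEEEproof}
We have $E[\psi(\Pi_rs)^T]=\mathrm{Id}$, so $I_r$ is invertible. The components of $g=\psi-E\psi-I_r^{-1}\Pi_rs$ lie in $\cP_r$ and are orthogonal to $1$ and $s$. Hence $\Cov(\psi)=I_r^{-1}+E[gg^T]$ and $E[gg^T]=E[g\psi^T]$. For an estimator, let $\psi$ be the derivative of $\Phi$ applied to the vector of monomials. The delta method gives the limit, and differentiating $\Phi(\xi(A'))=A'$ gives $E[\psi s^T]=\mathrm{Id}$.
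\end{IEEEproof}

The problem is therefore to compute $I_r$ and to compare it with $I$.

\subsection{Correlations in a Subtree}
Consider a law of full support on $\{0,1\}^{R(k)}$. Its \emph{kernel of degree $a$} is the unique $K\in\cP_a(k)$ with
\[
E[Kg]=g(0)\qquad\text{for all }g\in\cP_a(k).
\]
Then $EK^2=K(0)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{christoffel}
\min\{Eh^2: h\in\cP_a(k),\ h(0)=1\}=1/K(0),
\end{equation}
with $K/K(0)$ as the only minimiser. In the theory of orthogonal polynomials this minimum is called the Christoffel function \cite{Nevai86}.

Let $K_{k,a}$ be the kernel of the law of $Y_k$ given $X_{f(k)}=1$. For $k\in U$, let $\tilde K_{k,a}$ be the kernel of the law of $Y_k$ given $X_k=1$. Put $\lambda_k(a)=1/K_{k,a}(0)$ and $\ell_k(a)=1/\tilde K_{k,a}(0)$. The contribution of degree $a$ is
\[
e_{k,0}=1,\qquad e_{k,a}=K_{k,a}-K_{k,a-1}\quad(a\ge1),\qquad \kappa_k(a)=e_{k,a}(0).
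\]
Given $X_{f(k)}=1$, $e_{k,a}$ is orthogonal to $\cP_{a-1}(k)$. Thus the $e_{k,a}$ are mutually orthogonal, have mean zero for $a\ge1$, and have second moments $\kappa_k(a)$. We have $\kappa_k(1)>0$, since $K_{k,1}=1$ would force the receivers to have mean zero. For $a\ge|R(k)|$ the kernel is $\one[Y_k=0]/(1-p_k)$, so
\begin{equation}\label{total}
\sum_{a\ge1}\kappa_k(a)=o_k .
\end{equation}
In particular, a leaf has $K_{k,a}=(1-X_k)/\bar\alpha_k$ for $a\ge1$. The other kernels follow from a parallel law and a series law. Below, $\mathbf a=(a_j)_{j\in d_k}$ is a vector of nonnegative integers and $|\mathbf a|$ is its sum.

\begin{theorem}\label{laws}
For $k\in U$ and $r\ge0$,
\begin{gather}
\tilde K_{k,r}=\sum_{|\mathbf a|\le r}\ \prod_{j\in d_k}e_{j,a_j},\qquad \frac1{\ell_k(r)}=\sum_{|\mathbf a|\le r}\ \prod_{j\in d_k}\kappa_j(a_j),\label{parallel}\\
\lambda_k(r)=\bar\alpha_k+\alpha_k\ell_k(r),\qquad \lambda_k(r)K_{k,r}=\ell_k(r)\tilde K_{k,r}.\label{series}
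\end{gather}
\end{theorem}
\begin{IEEEproof}
Given $X_k=1$, the $Y_j$, $j\in d_k$, are independent. Take a monomial $g=\prod_jg_j(Y_j)$, where $g_j$ has degree $b_j$ and $\sum_jb_j\le r$. Then $E[e_{j,a}g_j]=0$ for $a>b_j$, and $\sum_{a\le b_j}E[e_{j,a}g_j]=g_j(0)$. The first sum in (\ref{parallel}) therefore has inner product $g(0)$ with $g$. This proves (\ref{parallel}).

If $h(0)=1$, then $E[h^2\mid X_{f(k)}=1]=\bar\alpha_k+\alpha_kE[h^2\mid X_k=1]$. The two problems (\ref{christoffel}) thus have the same minimiser, which proves (\ref{series}).
\end{IEEEproof}

For $r=1$ these are the laws of the electrical network in \cite{Lyons92}, with $\kappa_k(1)$ as the conductance.

\subsection{The Exact Bound}
Fix $r\ge2$. For $k\in U$, let $\mathcal A_k$ be the set of $\mathbf a$ with $|\mathbf a|\le r$ and at least two nonzero entries. Define
\begin{equation}\label{Jr}
w_k=\sum_{\mathbf a\in\mathcal A_k}\prod_{j\in d_k}e_{j,a_j},\qquad J_k(r)=w_k(0)=\sum_{\mathbf a\in\mathcal A_k}\prod_{j\in d_k}\kappa_j(a_j),\qquad \psi_k=1-\frac{w_k}{J_k(r)}.
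\end{equation}
For $k\in R$, let $\psi_k=X_k$. Thus $w_k$ is what remains of $\tilde K_{k,r}$ when the constant and first-order terms of its Hoeffding decomposition \cite{Hoeffding48} are removed. By (\ref{odds}) and (\ref{total}), $0<J_k(r)\le J_k$, with equality for $r\ge|R(k)|$.

\begin{theorem}\label{exact}
Let $X=(X_1,\dots,X_m)$. For every $r\ge2$,
\begin{equation}\label{bound}
I_r^{-1}=\Cov(\psi)=\Cov(X)+\operatorname{diag}\Big(\frac{A_k}{J_k(r)}\Big),
\end{equation}
where the diagonal entry is zero for $k\in R$. The same formula with $J_k$ in place of $J_k(r)$ gives $I^{-1}$.
\end{theorem}
\begin{IEEEproof}
For $k\in U$, $\psi_k$ vanishes when $Y_k=0$, so $\psi_k=X_k-X_kw_k/J_k(r)$. We proceed in three steps.

1) \emph{Normalisation.} Keep $\psi$ fixed and let the data have parameter $A'$. For $k\in U$,
\[
E_{A'}\psi_k=A'_k-\frac{A'_k}{J_k(r)}\sum_{\mathbf a\in\mathcal A_k}\prod_{j\in d_k}E_{A'}[e_{j,a_j}\mid X_k=1].
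\]
Each product has at least two factors that vanish at $A'=A$. Hence
\begin{equation}\label{second}
E_{A'}\psi=A'+O(\|A'-A\|^2),
\end{equation}
and so $E[\psi s^T]=\mathrm{Id}$.

2) \emph{Optimality.} Let $g\in\cP_r$ be orthogonal to $1$ and $s$. Link $l$ affects $Y$ only when $X_{f(l)}=1$, which gives
\[
0=\frac{\partial Eg}{\partial\alpha_l}=\frac{E[g\,(X_l-\alpha_lX_{f(l)})]}{\alpha_l\bar\alpha_l}.
\]
Starting from $X_0=1$, we obtain $E[gX_l]=0$ for every node $l$.

For $l\ge1$, let $g^\circ$ be $g$ with $Y_l$ set to $0$. Condition on the links outside $T(l)$. They determine $X_{f(l)}$ and $g^\circ$, and they make $g$ a member of $\cP_r(l)$. Therefore
\begin{align*}
E[gK_{l,r}]&=K_{l,r}(0)\,E[g(1-X_{f(l)})]+E[g^\circ X_{f(l)}],\\
E[g(X_{f(l)}-X_l)]&=\bar\alpha_l\,E[g^\circ X_{f(l)}].
\end{align*}
The second line shows that $E[g^\circ X_{f(l)}]=0$, and the first then shows that $E[gK_{l,r}]=0$. Now
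\[
w_k=\tilde K_{k,r}-1-\sum_{j\in d_k}(K_{j,r}-1),
\]
and $\tilde K_{k,r}$ is a multiple of $K_{k,r}$ by (\ref{series}). Hence $E[g\psi]=0$, and Lemma \ref{godambe} gives $\Cov(\psi)=I_r^{-1}$.

3) \emph{Covariance.} Fix $k\in U$ and $j\in d_k$. Condition on $T(j)$ and on all links that are not below node $k$. If $X_k=1$, every term of $w_k$ still has an independent factor of mean zero from another child. Thus $X_kw_k$ is orthogonal to every function of the conditioned links. For a suitable $j$, these functions include any given $X_l$, and any given $X_lw_l$ for which $l$ is neither $k$ nor an ancestor of $k$. The variables $X_kw_k$ are therefore centred, mutually uncorrelated, and uncorrelated with $X$. Finally, the terms of $w_k$ are orthogonal given $X_k=1$, so $E[X_kw_k^2]=A_kJ_k(r)$.
\end{IEEEproof}

The first term of (\ref{bound}) is the covariance that would remain if every router could be observed. Only the second depends on the degree, through one number per node. The limiting quantity $J_k$ also appears in Darroch's variance formula for capture--recapture experiments \cite{Darroch58}.

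\section{Optimal Explicit Estimators}\label{s4}

The bound is attained by a one-step construction in the sense of Le Cam \cite[Sec.~5.7]{vdV98}. For each $k\in U$, choose receivers $i$ and $j$ below different children of $k$, and put $\tilde A_k=\hat\xi_{\{i\}}\hat\xi_{\{j\}}/\hat\xi_{\{i,j\}}$. For $k\in R$, put $\tilde A_k=\hat\xi_{\{k\}}$. Writing $\psi(Y;A)$ to show the dependence of (\ref{Jr}) on the parameter, define
\begin{equation}\label{est}
\hat A=\frac1n\sum_{t=1}^n\psi(Y^{(t)};\tilde A),
\end{equation}
where $Y^{(t)}$ is the observation of probe $t$. If $\tilde A$ is undefined or outside the parameter set, which has probability tending to zero, $\hat A$ may be defined arbitrarily.

\begin{theorem}\label{estimator}
For $r\ge2$, (\ref{est}) is a rational function of the empirical correlations of degree at most $r$, and it is computed in $O(nmr^2)$ arithmetic operations. Moreover, $\sqrt n(\hat A-A)$ converges in law to $\mathcal N(0,I_r^{-1})$.
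\end{theorem}
\begin{IEEEproof}
Write $\psi(Y;A)=\sum_{|S|\le r}c_S(A)\prod_{j\in S}X_j$. By Theorem \ref{laws}, the $c_S$ are rational functions with no poles in the parameter set, and $\hat A=\sum_Sc_S(\tilde A)\hat\xi_S$, where $\hat\xi_\emptyset=1$.

By (\ref{second}), $\sum_Sc_S(A)\xi_S(A)=A$ for all $A$, and $\sum_Sc_S\,\partial\xi_S/\partial A=\mathrm{Id}$. Differentiating the first identity and subtracting the second gives $\sum_S\xi_S\,\partial c_S/\partial A=0$. The error in $\tilde A$ therefore has no first-order effect, and the delta method gives the covariance $\Cov(\psi)=I_r^{-1}$.

For one probe, (\ref{parallel}) is evaluated by multiplying the polynomials $\sum_ae_{j,a}z^a$, $j\in d_k$, modulo $z^{r+1}$. This takes $O(r^2)$ operations per link.
\end{IEEEproof}

\section{Properties That Hold on Every Tree}\label{s5}

We now compare $I_r$ with $I$. We first introduce the constants, then bound the $\kappa_k$, then the loss at one node, and finally the loss over the tree.

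\subsection{Universal Constants}
Put $F(0)=0$ and define, for $r\ge1$,
\begin{equation}\label{const}
\eta(r)=\sum_{\substack{a,b\ge1\\ a+b\le r}}\pi(a)\pi(b),\qquad F(r)=\frac{1+\sqrt{1+8\eta(r)}}4,\qquad \pi(r)=F(r)-F(r-1).
\end{equation}
Let $G(r)=1-F(r)$. Some values are listed below.
\[
\begin{array}{c|cccccc}
r&1&2&3&4&5&10\\\hline
G(r)&1/2&0.317&0.222&0.164&0.126&0.044\\
\eta(r)&0&1/4&\sqrt3/4&0.562&0.654&0.871
\end{array}
\]
By induction, $\pi\ge0$ and $F<1$. We have $\eta=2F^2-F$, so the limit of $F$ satisfies $F^2=2F^2-F$ and equals $1$. Thus $\pi$ is a probability law on the positive integers with tail $G$. If $N$ and $N'$ are independent with this law, then for $r\ge0$,
\begin{gather}
P(N+N'>r)=1-\eta(r)=3G(r)-2G(r)^2,\label{fixed}\\
P(N\le r,\ N'\le r,\ N+N'>r)=G(r)(1-G(r)).\label{corner}
\end{gather}
Since $N'\ge1$, (\ref{fixed}) also gives
\begin{equation}\label{ratio}
G(r-1)\le3G(r).
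\end{equation}

\begin{lemma}\label{decay}
There are $c>0$ and $\rho\in[1/3,32/33]$ such that $G(r)\sim c\,r^{-3/2}\rho^r$.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma(z)=\sum_{r\ge0}G(r)z^r$, $H(z)=\sum_{r\ge0}G(r)^2z^r$ and $\phi(z)=Ez^N=1-(1-z)\Gamma(z)$. Then (\ref{fixed}) reads $(1-\phi^2)/(1-z)=3\Gamma-2H$. This gives
\begin{equation}\label{gf}
\Gamma+(1-z)\Gamma^2=2H,\qquad (3-2\phi)^2=\Psi,\quad\text{where }\Psi(z)=1+8(1-z)H(z).
\end{equation}

1) \emph{The decay is exponential.} Take $z=33/32$ and $\Gamma_i=\sum_{r\le i}G(r)z^r$. Summing the terms of degree at most $i$ in the first identity of (\ref{gf}) gives
\[
\Gamma_i\le2\sum_{r\le i}G(r)^2z^r+\frac{\Gamma_{i-1}^2}{32}\le2+\frac{\Gamma_i}2+\frac{\Gamma_{i-1}^2}{32}.
\]
The last step uses $G(1)=1/2$, $G(2)<1/3$, and $G(r)<1/4$ for $r\ge3$. By induction, $\Gamma_i\le8$. Together with (\ref{ratio}), this places the common radius of convergence $z_*$ of $\Gamma$ and $\phi$ in $[33/32,3]$.

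2) \emph{The singularity.} The function $\Psi$ is analytic for $|z|<z_*^2$. It is at least $1$ on $[0,1]$ and has a negative derivative on $[1,z_*^2)$. It is a square for $|z|<z_*$, so it has no simple zero there. Hence $\Psi>0$ and $3-2\phi=\sqrt\Psi$ on $[0,z_*)$.

A power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem \cite{FS09}). Therefore $\Psi(z_*)=0$, this zero is simple, and $\phi(z_*)=3/2$. Since $\pi(1)>0$, we have $\operatorname{Re}\phi<3/2$ at every other point of the disc $|z|\le z_*$, so $\Psi$ has no other zero in it. It follows that
\[
\phi(z)=\tfrac32-v(z)\sqrt{1-z/z_*},
\]
where $v$ is analytic in a larger disc and $v(z_*)>0$. For a function of this form, Darboux's theorem \cite[Ch.~VI]{FS09} states that the $r$-th coefficient is asymptotic to a positive multiple of $r^{-3/2}z_*^{-r}$. Summing the tail proves the lemma with $\rho=1/z_*$.
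\end{IEEEproof}

Solving $8(z_*-1)H(z_*)=1$ numerically gives $\rho\approx0.926$. No proof below uses this value.

\subsection{Capacity of Higher Degree}
For $o>0$, let $\kappa^o$ be the nonnegative sequence with partial sums
\begin{equation}\label{profile}
\sum_{a=0}^r\kappa^o(a)=\frac{1+o}{1+oG(r)}=1+\frac{oF(r)}{1+oG(r)}.
\end{equation}
For nonnegative sequences, write $\kappa\unrhd\kappa'$ if every partial sum of $\kappa$ is at least the corresponding partial sum of $\kappa'$. Convolution, denoted by $*$, preserves this order. The following lemma is the reason for the definition (\ref{const}).

\begin{lemma}\label{merge}
If $1+O=(1+o)(1+o')$, then $\kappa^o*\kappa^{o'}\unrhd\kappa^O$.
\end{lemma}
\begin{IEEEproof}
Fix $r$ and put $x=G(r)$, $q=1/(1+o)$, $p=1-q$ and $\lambda_a=q+pG(a)$. Take orthogonal vectors $e_0,\dots,e_r$ with $\|e_a\|^2=\kappa^o(a)$, and let
\[
K=e_0+\dots+e_r,\qquad h_a=\lambda_a(e_0+\dots+e_a),\qquad g_a=h_{a-1}-h_a .
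\]
By (\ref{profile}), $\langle h_a,K\rangle=1$ and $\langle h_a,h_b\rangle=\lambda_{\max(a,b)}$. Hence $g_1,\dots,g_r,h_r$ are orthogonal, $\langle g_a,K\rangle=0$, and $\|g_a\|^2=p\,\pi(a)$.

Define primed objects from $o'$ in the same way. With $a$ and $b$ ranging over $1,\dots,r$, put
\[
h=h_r\otimes h'_r-\sum_{a+b>r}g_a\otimes g'_b .
\]
Then $\langle h,K\otimes K'\rangle=1$. By orthogonality and (\ref{corner}),
\[
\|h\|^2=(q+px)(q'+p'x)+pp'x(1-x)=qq'+(1-qq')x=\frac{1+Ox}{1+O}.
\]
Since $h_r=h_0-\sum_ag_a$, we can also write
\[
h=h_0\otimes h'_r+h_r\otimes h'_0-h_0\otimes h'_0+\sum_{a+b\le r}g_a\otimes g'_b .
\]
So $h$ lies in the span of the $e_i\otimes e'_j$ with $i,j\ge0$ and $i+j\le r$. Projecting $K\otimes K'$ onto this span and using the Cauchy--Schwarz inequality, we obtain
\[
1\le\|h\|^2\sum_{i+j\le r}\kappa^o(i)\kappa^{o'}(j),
\]
which is the claim.
\end{IEEEproof}

For $k\in U$ and $r\ge1$, define the \emph{capacity of degree $r$} by
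\[
\Capa_r(k)=\max\Big\{\frac{E[g\mid X_k=1]^2}{E[g^2\mid X_k=1]}:\ g\in\cP_r(k),\ g(0)=0,\ g\ne0\Big\}.
\]
This is the best lower bound on $\beta_k$ that the second moment method obtains from a polynomial of degree $r$. It is an analogue of the low-degree correlation of \cite{SW22}. Taking $h=1-g$ in (\ref{christoffel}) and optimising the scale of $g$ shows that $\Capa_r(k)=1-\ell_k(r)$. For $r=1$, Theorem \ref{laws} shows that the maximiser can be taken with positive coefficients, so $\Capa_1$ is the capacity of \cite{Lyons92}.

Fix $t\in(0,1/2]$. Let $\mathcal B_i$ be the complete binary tree with $2^i$ receivers in which the leaf links have pass rate $t$ and all other links have pass rate $1/2$.

\begin{theorem}\label{capacity}
On every tree, $\kappa_k\unrhd\kappa^{o_k}$ for all $k\ge1$, and
\begin{equation}\label{lyons}
(1-G(r))\,\beta_k\le\Capa_r(k)\le\beta_k\qquad(k\in U,\ r\ge1).
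\end{equation}
On $\mathcal B_i$, the ratio $\Capa_r(1)/\beta_1$ tends to $1-G(r)$ as $i\to\infty$, for every $r$.
\end{theorem}
\begin{IEEEproof}
1) \emph{The inequalities.} The relation $\kappa_k\unrhd\kappa^{o_k}$ says that $1-\lambda_k(r)\ge p_kF(r)$ for all $r$. It holds at a leaf. Suppose it holds at the children of $k$. By (\ref{parallel}) and repeated use of Lemma \ref{merge},
\[
\ell_k(r)\le\frac{1+O_kG(r)}{1+O_k}=1-\beta_kF(r).
\]
This is the lower bound in (\ref{lyons}). By (\ref{series}), $1-\lambda_k(r)=\alpha_k(1-\ell_k(r))\ge p_kF(r)$, which completes the induction. The upper bound holds because $h(0)=1$ implies $E[h^2\mid X_k=1]\ge1-\beta_k$.

2) \emph{Sharpness.} Let $\tau_i$ be the value of $p_1$ on $\mathcal B_i$. Then $\tau_0=t$ and $\tau_{i+1}=\tau_i(1-\tau_i/2)$, so $\tau_i\to0$ and $\sum_i\tau_i=\infty$. On $\mathcal B_i$ write $1-\lambda_1(r)=\tau_iF_i(r)$. Then $F(r)\le F_i(r)\le1$, and $F_i(r)=\Capa_r(1)/\beta_1$ for $i,r\ge1$. Form $\pi_i$ and $\eta_i$ from $F_i$ as $\pi$ and $\eta$ are formed from $F$.

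On $\mathcal B_{i+1}$, (\ref{parallel}) and (\ref{Jr}) give, for fixed $r$,
\begin{equation}\label{expand}
\frac1{\ell_1(r)}=\frac2{1-\tau_iF_i(r)}-1+J_1(r),\qquad J_1(r)=\tau_i^2\eta_i(r)+O(\tau_i^3),
\end{equation}
where $J_1(1)=0$. Since $\tau_{i+1}F_{i+1}(r)=(1-\ell_1(r))/2$, expanding gives
\[
F_{i+1}(r)=F_i(r)+\frac{\tau_i}2\big(\eta_i(r)+F_i(r)-2F_i(r)^2\big)+O(\tau_i^2).
\]
We use induction on $r$. As $\eta_i(r)$ involves only lower degrees, it tends to $\eta(r)=2F(r)^2-F(r)$. Put $u_i=F_i(r)-F(r)\ge0$. Since $F(r)\ge1/2$, the bracket equals
\[
-u_i\big(2F_i(r)+2F(r)-1\big)+o(1)\le-u_i+o(1).
\]
Thus $u_{i+1}\le(1-\tau_i/2)u_i+o(\tau_i)$, and $\sum_i\tau_i=\infty$ forces $u_i\to0$.
\end{IEEEproof}

\subsection{Loss at a Node}
Fix $k\in U$ and $r\ge2$, and put $x=G(r)<1/3$. We drop the index $k$ from $O_k$, $J_k$ and $\mu_k$, and put $\sigma=\sum_jo_j$. These are all functions of $\mathbf o=(o_j)_{j\in d_k}$. Primes denote the same functions of another vector $\mathbf o'$.

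Let $\underline J(\mathbf o)$ be the value of $J_k(r)$ when each $\kappa_j$ is replaced by $\kappa^{o_j}$. Grouping the terms of (\ref{Jr}) by the support of $\mathbf a$ shows that $J_k(r)$ is nondecreasing in the partial sums of each sequence $(\kappa_j(a))_{a\ge1}$. Also, (\ref{profile}) is nondecreasing in $o$. Theorem \ref{capacity} therefore gives
\begin{equation}\label{thin}
J_k(r)\ge\underline J(\mathbf o')\qquad\text{whenever }0<o'_j\le o_j\text{ for all }j.
\end{equation}
We need two estimates of $\underline J$, one for small $\mu$ and one for large $\mu$. The second is a form of Kesten's bound on the tail of a sum \cite[Ch.~IV]{AN72}, with exact constants.

\begin{lemma}\label{two}
For every $\mathbf o$,
\begin{align}
\underline J(\mathbf o)&\ge\big(\eta(r)-2xO\big)J,\label{small}\\
\underline J(\mathbf o)&\ge J-2x(1+O)^2\mu e^{-\mu/2}.\label{large}
\end{align}
If $\mu\ge6$, then $J\ge\frac34(1+O)$.
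\end{lemma}
\begin{IEEEproof}
1) Let $\gamma(o)=o/(1+ox)$. Applying Lemma \ref{merge} to the sum over all $|\mathbf a|\le r$ and removing the terms with at most one nonzero entry gives
\[
\underline J\ge(1-x)\Big(\gamma(O)-\sum_j\gamma(o_j)\Big).
\]
We have
\[
\gamma(O)-\gamma(\sigma)=\frac{J}{(1+Ox)(1+\sigma x)}\ge(1-2xO)J,\qquad \sum_j\gamma(o_j)-\gamma(\sigma)\le x\sum_jo_j(\sigma-o_j)\le2xJ .
\]
Since $\eta(r)=(1-x)(1-2x)$, (\ref{small}) follows.

2) Let $D_j$ be independent with $P(D_j=a)=\kappa^{o_j}(a)/(1+o_j)$. By (\ref{profile}),
\[
P(D_j>0)=p_j,\qquad P(D_j>a)\le o_jG(a),\qquad P(D_j=b)\le o_j\pi(b)\quad(b\ge1).
\]
Let $M$ be the number of nonzero $D_j$. Then
\begin{equation}\label{prob}
J=(1+O)P(M\ge2),\qquad J-\underline J\le(1+O)P\Big(\sum_jD_j>r\Big).
\end{equation}
For $\mu\ge6$, Chebyshev's inequality gives $P(M\le1)\le\mu/(\mu-1)^2\le1/4$. This proves the last statement of the lemma.

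3) Let $\chi(b,u)$ equal $1$, $\frac12$ or $0$ according as $b<u$, $b=u$ or $b>u$. Suppose that a random weight $W\ge0$ and a random integer $L\ge0$ are jointly independent of $D_i$, and that $E[W;L>a]\le cG(a)$ for all $a\ge0$. We claim that
\begin{equation}\label{step}
E[W\chi(D_i,L);\,L+D_i>a]\le c\,(1+o_i/2)\,G(a)\qquad\text{for all }a\ge0.
\end{equation}
Condition on $D_i=b$. If $b=0$ or $b>a$, the integrand vanishes unless $L>a$, so the conditional expectation is at most $cG(a)$. If $1\le b\le a$, the function $u\mapsto\chi(b,u)\one[u+b>a]$ is the average of the indicators of $u>\max(a-b,b)$ and $u>\max(a-b,b-1)$. The conditional expectation is then at most
\[
cE[\chi(b,N);N+b>a]=cG(a)+cE[\chi(b,N);\,N\le a<N+b].
\]
Now use $P(D_i=b)\le o_i\pi(b)$ and $\chi(b,u)+\chi(u,b)=1$. By (\ref{corner}), the last terms contribute at most $c\,o_iG(a)(1-G(a))/2$ in total. This proves (\ref{step}).

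4) For each $j$, start from $W=1$ and $L=D_j$, and add the other $D_i$ in a fixed order as in (\ref{step}). Call the final weight $W_j$. Suppose $D_j$ is positive and maximal. If it is the only maximum, then $W_j=1$. Otherwise $W_j\ge1/2$, because after one factor $\frac12$ the running sum exceeds the maximum. Hence $\sum_jW_j\ge1$ whenever $\sum_jD_j>r$, and
\[
P\Big(\sum_jD_j>r\Big)\le x\sum_jo_j\prod_{i\ne j}\Big(1+\frac{o_i}2\Big)=x(1+O)\sum_jp_j\prod_{i\ne j}\Big(1-\frac{p_i}2\Big)\le2x(1+O)\mu e^{-\mu/2}.
\]
With (\ref{prob}), this proves (\ref{large}).
\end{IEEEproof}

\begin{lemma}\label{node}
There is an absolute constant $C_0$ such that, if $\bar\alpha_j\ge\delta$ for all $j\in d_k$, then
\begin{equation}\label{local}
\Delta_k:=\frac1{J_k(r)}-\frac1{J_k}\le\frac{C_0G(r)}\delta\Big(\frac1{J_k}+\frac\delta{1+\mu_k}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
1) We first show that, for any $\mu$,
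\begin{equation}\label{crude}
\Delta_k\le3200\,x(1+O)/J .
\end{equation}
Recall that $\eta(r)\ge1/4$ and $1-\eta(r)\le3x$. If $xO\le1/16$, then (\ref{thin}) and (\ref{small}) give $J_k(r)\ge J/8$ and $J-J_k(r)\le3x(1+O)J$. These imply (\ref{crude}).

If $xO>1/16$, let $o'_j=\min(o_j,u)$, with $u$ chosen so that $O'=1/(16x)>3/16$. Then $J_k(r)\ge J'/8$, so $\Delta_k\le128\,xO'/J'$. Put $\nu=\sigma-\max_jo_j$. Recall that $J$ is the sum of the products $\prod_{j\in S}o_j$ over the subsets $S\subseteq d_k$ with $|S|\ge2$. Keeping only the pairs gives $J\ge\sigma\nu/2$. Fix a child with the largest odds; removing from each $S$ one member other than that child gives $J\le\nu O$. The first bound, applied to $\mathbf o'$, yields
\[
O'/J'=1+\sigma'/J'\le1+2/\nu'.
\]
If only one $o_j$ exceeds $u$, then $\nu'=\nu\ge J/O$, and $O'/J'\le3O/J$. If two or more do, then $\nu'\ge\sigma'/2\ge\frac12\log(1+O')>1/12$, and $O'/J'\le25\le25\,O/J$. In both cases (\ref{crude}) follows.

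If $\mu<40$, then $1+\sigma\le1+\mu/\delta\le41/\delta$ and $1\le41/(1+\mu)$. Since $(1+O)/J=1+(1+\sigma)/J$, (\ref{crude}) gives (\ref{local}) with $C_0=41\cdot3200$.

2) For $\mu\ge40$ it suffices to show that $\Delta_k\le48x/\mu$. In this range $2\mu^2e^{-\mu/4}\le1/4$. There are three cases.

\emph{Case $1+O\le\mu/x$.} Lemma \ref{two} gives $J\ge J_k(r)\ge(1+O)/2$. Using (\ref{large}) again,
\[
\Delta_k=\frac{J-J_k(r)}{J\,J_k(r)}\le8x\mu e^{-\mu/2}\le\frac x\mu .
\]

\emph{Case $\mu/x<1+O\le(\mu/x)^2$.} Let $1+o'_j=(1+o_j)^\theta$, with $\theta\in[1/2,1)$ chosen so that $1+O'=\mu/x$. Then $p'_j=1-(1-p_j)^\theta\ge p_j/2$, so $\mu/2\le\mu'\le\mu$. By (\ref{thin}) and Lemma \ref{two},
\[
J_k(r)\ge(1+O')\Big(\frac34-2\mu^2e^{-\mu/4}\Big)\ge\frac\mu{2x}.
\]

\emph{Case $1+O>(\mu/x)^2$.} Sort the children by decreasing $o_j$. Let $1+O''$ be the product of $1+o_j$ over the odd positions. Then $1+O''\ge\sqrt{1+O}$, so $O''\ge1/x$. Over the even positions, $\sum p_j\ge(\mu-1)/2\ge\mu/3$. Also $\kappa_j(1)\ge o_j/(2+o_j)\ge p_j/2$ by Theorem \ref{capacity}.

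In (\ref{Jr}), keep only the terms whose total degree is $1$ over the even positions and between $1$ and $r-1$ over the odd positions. By Theorem \ref{capacity}, Lemma \ref{merge} and (\ref{ratio}),
\[
J_k(r)\ge\frac\mu6\cdot\frac{F(r-1)}{1/O''+G(r-1)}\ge\frac\mu6\cdot\frac{1/2}{4x}=\frac\mu{48x}.
\]
In the last two cases we conclude from $\Delta_k\le1/J_k(r)$.
\end{IEEEproof}

\subsection{Efficiency over the Whole Tree}
The errors at different nodes are strongly correlated. A comparison of the variances of the individual $A_k$ would therefore say little about a link rate $A_k/A_{f(k)}$, and we need a matrix inequality. The next lemma supplies the missing step.

\begin{lemma}\label{hardy}
Suppose $\bar\alpha_k\ge\delta$ for all $k$. For $c\in\mathbb R^m$ and $Q=c^TI^{-1}c$,
\[
\sum_{k\in U}A_kc_k^2\Big(\frac1{J_k}+\frac\delta{1+\mu_k}\Big)\le6Q .
\]
\end{lemma}
\begin{IEEEproof}
Define $b_k=c_k+\sum_{j\in d_k}\alpha_jb_j$ from the leaves upwards, and put $B_k=A_kb_k^2$. Up to an additive constant, $\sum_kc_kX_k=\sum_kb_k(X_k-\alpha_kX_{f(k)})$. The increments in this sum are uncorrelated and have variances $A_k\bar\alpha_k$. By Theorem \ref{exact},
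\begin{equation}\label{energy}
Q=\sum_k\bar\alpha_kB_k+\sum_{k\in U}\frac{A_kc_k^2}{J_k},\qquad\text{and so}\qquad\sum_kB_k\le\frac Q\delta .
\end{equation}
Let $\zeta_k=B_k/O_k$ for $k\in U$ and $\zeta_k=0$ for $k\in R$, so that $B_k/\beta_k=B_k+\zeta_k$. For $k\in U$, apply the Cauchy--Schwarz inequality to $b_k=c_k+\sum_j\alpha_jb_j$ with weights $J_k$ and $o_j$, and to $c_k=b_k-\sum_j\alpha_jb_j$ with weights $1$ and $p_j$. This gives
\begin{align}
\zeta_k&\le\frac{A_kc_k^2}{J_k}+\sum_{j\in d_k}(\bar\alpha_jB_j+\zeta_j),\label{cs1}\\
\frac{A_kc_k^2}{1+\mu_k}&\le B_k+\sum_{j\in d_k}(B_j+\zeta_j).\label{cs2}
\end{align}
Let $U_0=\{k\in U:O_k<1\}$ and $U_1=U\setminus U_0$. Summing (\ref{cs1}) over $U_0$ gives
\[
\sum_{k\in U_0}\zeta_k\le Q+\sum_{j:\,f(j)\in U_0}\zeta_j .
\]
Each node has at most one parent, and $\zeta_k\le B_k$ on $U_1$. Hence
\[
\sum_{j:\,f(j)\in U_1}\zeta_j\le\sum_{k\in U}\zeta_k-\sum_{j:\,f(j)\in U_0}\zeta_j\le Q+\sum_{k\in U_1}\zeta_k\le\frac{2Q}\delta .
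\]
Summing (\ref{cs2}) over $U_1$ now gives $\sum_{k\in U_1}\delta A_kc_k^2/(1+\mu_k)\le4Q$. On $U_0$ we have $\delta/(1+\mu_k)\le1\le1/J_k$, so the corresponding sum over $U_0$ is at most $Q$. The terms $A_kc_k^2/J_k$ add at most $Q$ by (\ref{energy}).
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following statements hold for every $r\ge2$.
\begin{enumerate}
\item On every multicast tree whose loss rates are all at least $\delta$,
\begin{equation}\label{mainineq}
I^{-1}\preceq I_r^{-1}\preceq\Big(1+\frac{C\,G(r)}\delta\Big)I^{-1}.
\end{equation}
\item On every multicast tree with $O_k\le\omega$ for all $k\in U$, we have $I_r\succeq\big(\eta(r)-2\omega G(r)\big)I$.
\item On $\mathcal B_i$, as $i\to\infty$,
\[
\frac{(I_r^{-1})_{11}}{(I^{-1})_{11}}\longrightarrow\frac1{\eta(r)}\ge1+3G(r).
\]
\end{enumerate}
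\end{theorem}
\begin{IEEEproof}
1) By Theorem \ref{exact}, $c^T(I_r^{-1}-I^{-1})c=\sum_{k\in U}A_kc_k^2\Delta_k$. Lemmas \ref{node} and \ref{hardy} give (\ref{mainineq}) with $C=6C_0$.

2) We may assume that $\theta=\eta(r)-2\omega G(r)$ is positive. By (\ref{thin}) and (\ref{small}), $J_k(r)\ge\theta J_k$ for all $k\in U$. Since $\theta\le1$, (\ref{bound}) gives $I_r^{-1}\preceq I^{-1}/\theta$.

3) On $\mathcal B_{i+1}$ we have $A_1=1/2$ and $J_1=\tau_i^2/(1-\tau_i)^2\to0$. By (\ref{expand}) and the convergence proved after it, $J_1(r)/J_1\to\eta(r)$. The limit follows from (\ref{bound}), and the inequality follows from $\eta=(1-G)(1-2G)$.
\end{IEEEproof}

All loss rates of $\mathcal B_i$ are at least $1/2$. For fixed $\delta\le1/2$, clauses 1 and 3 thus show that the worst relative excess of variance over all trees has the exact order $r^{-3/2}\rho^r$.

On $\mathcal B_i$, all $O_k$ are small when $t$ is small. Clauses 2 and 3 thus show that the worst efficiency tends to exactly $\eta(r)$ as $\omega\to0$. In this limit of heavy loss, pairs retain at least $1/4$ of the information and triples at least $\sqrt3/4$, and neither constant can be raised.

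\subsection{Example}
Take the binary tree with four receivers and all pass rates equal to $1/2$. Each leaf has $\kappa(1)=1$. For either child of node $1$, (\ref{parallel}) gives $\ell(1)=1/3$ and $\ell(2)=1/4$. Then (\ref{series}) gives $\lambda(1)=2/3$ and $\lambda(2)=5/8$, so $\kappa(1)=1/2$ and $\kappa(2)=1/10$. Hence
\[
J_1(2)=\tfrac14,\qquad J_1(3)=\tfrac7{20},\qquad J_1(4)=J_1=\tfrac9{25}.
\]
The best asymptotic variances for $A_1$ are $9/4$ with pairs, $47/28$ with triples, and $59/36$ with the full likelihood. The efficiencies of pairs and triples are about $73\%$ and $98\%$.

\section{Estimator Evaluation}\label{s6}

\subsection{The Degree Required}
For $\varepsilon,\delta\in(0,1/2]$, let $r(\varepsilon,\delta)$ be the least $r\ge2$ such that $I_r\succeq(1-\varepsilon)I$ on every tree whose loss rates are all at least $\delta$.

\begin{corollary}\label{degree}
$r(\varepsilon,\delta)$ lies between two positive absolute constants times $\log(1/(\varepsilon\delta))$. For fixed $\delta$, as $\varepsilon\to0$,
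\[
r(\varepsilon,\delta)=\frac{\log(1/\varepsilon)-\frac32\log\log(1/\varepsilon)}{\log(1/\rho)}+O(1).
\]
\end{corollary}
\begin{IEEEproof}
By clause 1 of Theorem \ref{main}, $G(r)\le\varepsilon\delta/C$ is sufficient. By clause 3, $\eta(r)\ge1-\varepsilon$ is necessary, and this implies $G(r)\le\varepsilon$. With Lemma \ref{decay}, this proves everything except the lower bound in terms of $\delta$.

For that bound, let link $1$ have loss rate $\delta$, and let node $1$ have $d=\lceil\log_2(1/\delta)\rceil+2$ children, all leaves with pass rate $1/2$. Then $J_1=2^d-1-d\ge2/\delta$. For $2\le r\le d/4$, Hoeffding's inequality gives
\[
J_1(r)\le\sum_{i\le r}\binom di\le2^de^{-d/8}\le\frac8\delta\,e^{-d/8}.
\]
By (\ref{bound}), the ratio of the two variances for $A_1$ is
\[
\frac{\delta+1/J_1(r)}{\delta+1/J_1}\ge\frac{e^{d/8}}{12},
\]
which exceeds $2$ for $d\ge26$. Hence $r(\varepsilon,\delta)>d/4$ for $d\ge26$. Smaller $d$ are covered by $r(\varepsilon,\delta)\ge2$.
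\end{IEEEproof}

The last example also shows that the dependence on $\delta$ cannot be removed from (\ref{mainineq}).

\subsection{Other Estimators}\label{other}
The estimators of $A_k$ in \cite{DHPT06,Zhu12} first reduce each subtree below $k$ to the bit $\one[Y_j\ne0]$, $j\in d_k$, and then use correlations among these bits. The bits are the receivers of a two-level tree with pass rates $A_k$ and $p_j$, so our theorems apply to them. In particular, the least asymptotic variance obtainable from the correlations among at most $r$ subtrees is
\[
A_k(1-A_k)+A_k\Big/\sum_{\substack{S\subseteq d_k\\ 2\le|S|\le r}}\ \prod_{j\in S}o_j ,
\]
and (\ref{est}) attains it. The example in \cite{Zhu12} has three children and all pass rates equal to $\alpha$. For $r=2$ the formula gives
\[
\alpha\bar\alpha+\frac{\bar\alpha^2}{3\alpha}=\bar\alpha-\tfrac23\bar\alpha^2+O(\bar\alpha^3),
\]
which agrees with the expansion found there for the pairwise estimator.

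\subsection{With Missing Data or Several Sources}
Consider an experiment with independent probes of several types, where each type is observed on its own multicast tree within a common network. This covers three settings:
\begin{itemize}
\item a general topology probed from several sources \cite{BDPT02,DLZL16};
\item probes sent to chosen groups of receivers \cite{XMN06}; and
\item reports that are missing independently of the losses \cite{DHTWF02}, where the type is the set of receivers that report.
\end{itemize}
The correlations are recorded separately for each type. Let $I$ and $I_r$ now denote the total information about the link pass rates of the network and its part of degree at most $r$.

\begin{corollary}\label{general}
If every link of the network has loss rate at least $\delta$, then $I_r\succeq I/(1+CG(r)/\delta)$ for every $r\ge2$.
\end{corollary}
\begin{IEEEproof}
For each type, delete the links that lead to no observed receiver and merge the links in series. The resulting tree still has loss rates at least $\delta$. Suppose type $t$ has $n_t$ probes, and let $M_t$ be the Jacobian of its path pass rates with respect to the link pass rates of the network. Then $I_r=\sum_tn_tM_t^TI_r^{(t)}M_t$, and likewise for $I$. Invert (\ref{mainineq}) for each type and add.
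\end{IEEEproof}

\section{Conclusion and Future Works}\label{s7}

We asked how much is lost when an estimator for loss tomography ignores the correlations above a given degree. On a given tree, the answer is computed by a series law and a parallel law, and an explicit estimator attains it. Over all trees, the answer is governed by the single sequence $G(r)$, which also gives the best constants in Lyons' theorem for every degree. The degree needed for a prescribed efficiency depends logarithmically on that efficiency's distance from one and on the smallest loss rate. It does not depend on the size of the network.

Several questions remain. The constant $C$ obtained here is large, and for a particular tree one should use (\ref{bound}) directly. The exact worst case for each pair $(r,\delta)$ is open. Our comparisons concern asymptotic covariances, and we have not bounded the number of probes that (\ref{est}) needs to approach them. It would also be useful to know whether a similar law holds in delay tomography, where the full likelihood is much more expensive to compute.

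\end{document}
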